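\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sS}{\mathscr{S}}
\DeclareMathOperator*{\essinf}{ess\,inf}
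\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Target Zone Liquidation and the Singular Neumann Problem for Backward SPDEs:
A Short Proof, with a Corrected Uniqueness Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliott, Qiu and Wei described the value of a liquidation problem with a reflected factor
by a backward stochastic partial differential equation (BSPDE) on a half-line, with a Neumann
boundary condition and an infinite terminal value. We give a short proof of their existence
and verification theorems under the same assumptions: Lipschitz random coefficients, bounded
except for the dark pool cost, superparabolicity, and market impact bounded away from zero.
The main step is to solve the linear equation one Sobolev order higher, which makes the gradient
bound a consequence of Sobolev's embedding. We prove uniqueness among strong solutions that are
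bounded on each compact time interval before maturity and uniformly bounded from below.
The original arXiv statement omits the lower bound, and an explicit example shows that it is
false in that form.
\end{abstract}

\section{Introduction}

Fix $T>0$, $a\in\bR$ and $q\in(1,\infty)$. A complete probability space carries three independent
noises: Wiener processes $W$ and $B$ of dimensions $d$ and $m$, and a Poisson random measure $\pi$
with intensity $\mu(dz)\,dt$, where $\mu$ is a finite measure on a nonempty Borel set
$\cZ\subset\bR^l$. We write $(\bar\sF_t)$ for the augmented filtration of all three, $(\sF_t)$ for
that of $W$ alone, and $E_t=E[\,\cdot\,|\bar\sF_t]$.

Given $t<T$, $x\in\bR$ and $y\in\cD:=[a,\infty)$, a trader's position $x_s$ and a price factor
$y_s=y^{t,y}_s$ evolve on $[t,T]$ by
\begin{align*}
x_s&=x-\int_t^s\xi_r\,dr-\int_t^s\!\!\int_\cZ\rho_r(z)\,\pi(dz,dr),\\
y_s&=y+\int_t^s\beta_r(y_r)\,dr+\int_t^s\sigma_r(y_r)\,dW_r+\int_t^s\bar\sigma_r(y_r)\,dB_r+L_s\ \ge a .
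\end{align*}
Here $L$ is continuous and nondecreasing, starts from zero, and grows only when $y_s=a$.
The control consists of a trading rate $\xi$ and dark pool orders $\rho$. It is \emph{admissible} if
it is $\bar\sF$-predictable, $E\int_t^T(|\xi_s|^q+\int_\cZ|\rho_s|^q\,d\mu)\,ds<\infty$, and $x_T=0$
almost surely. The running cost and the value function are
\begin{gather}
R_s=\eta_s(y_s)|\xi_s|^q+\lambda_s(y_s)|x_s|^q+\int_\cZ\gamma_s(y_s,z)|\rho_s(z)|^q\,\mu(dz),\notag\\
V_t(x,y)=\essinf_{(\xi,\rho)\text{ admissible}}E_t\int_t^TR_s\,ds. \label{value}
\end{gather}
All coefficients may depend on the past of $W$. The ansatz $V_t(x,y)=u_t(y)|x|^q$ leads to the BSPDE
\begin{equation}\label{bspde}
\left\{
\begin{aligned}
-du_t&=\big[A_t(u_t,\psi_t)+F_t(\cdot,u_t)\big]\,dt-\psi_t\,dW_t &&\text{on }[0,T)\times\cD,\\
Du_t(a)&=0 &&\text{for }t<T,\\
u_T&=+\infty &&\text{on }\cD .
\end{aligned}\right.
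\end{equation}
In it $D=\partial_y$ and, with $p=1/(q-1)$ and $\alpha=\frac12(|\sigma|^2+|\bar\sigma|^2)$,
\begin{gather*}
A(v,\zeta)=\alpha D^2v+\sigma^*D\zeta+\beta Dv,\qquad
h(\gamma,r)=\frac{\gamma r}{(\gamma^p+|r|^p)^{1/p}},\\
F_t(y,r)=\lambda_t(y)-(q-1)\frac{|r|^{1+p}}{\eta_t(y)^p}
-\int_\cZ\big[r-h(\gamma_t(y,z),r)\big]\,\mu(dz).
\end{gather*}
We use the conventions $h(\infty,r)=r$, $0/0=0$ and $\infty\cdot0=0$, and often write $F(u)$ for
$F_t(y,u_t(y))$.

Backward SDEs with infinite terminal values go back to Popier \cite{Popier}, and Ankirchner,
Jeanblanc and Kruse \cite{AJK} applied them to liquidation. The corresponding BSPDEs on the whole
space are treated in \cite{GHQ,HQZ}. For liquidation in target zones without the terminal constraint,
see \cite{BMO,NS}. Problem \eqref{bspde} is due to Elliott, Qiu and Wei \cite{EQW}, whose main
theorem asserts existence, verification and uniqueness. Their proof builds a theory of the Neumann
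problem from deterministic parabolic equations and the method of continuation. The resulting
solutions are continuous in time with values in $H^1$. To compose them with the reflected process,
the authors extend Krylov's It\^o--Wentzell formula for distributions \cite{Krylov}. The term in $dL$
then requires a bound on $Du$, which they draw from a maximum principle for quasilinear BSPDEs
\cite{FHQ}.

Our proof needs none of these tools. The point is that the same assumptions give one more
derivative. Let $\bH^2$ and $\bH^3$ be weighted Sobolev spaces that incorporate the Neumann
condition. A direct computation shows that $A$ is coercive in the Gelfand triple
$\bH^3\subset\bH^2\subset\bH^1$, so the basic existence theorem for linear backward equations in
Hilbert spaces gives solutions with continuous paths in $\bH^2$. The gradient bound is then
Sobolev's embedding, and the boundary condition holds classically at every time. The composition
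with $y_s$ follows by mollifying an even extension, for which the term in $dL$ is identically zero.

The closest earlier regularity result known to us is that of Bayraktar and Qiu
\cite[Theorem 2.1]{BQ}. They reach the same order on a bounded interval, assuming that $\sigma$
vanishes at the endpoints, by differentiating the equation and using the theory of the Dirichlet
problem (for which see Du and Tang \cite{DT}). We need no condition on $\sigma(a)$. The use of a
shifted Gelfand triple follows Du and Meng \cite[Proposition 4.1]{DM}, who work with
$H^2\subset H^1\subset L^2$ on the whole space. From \cite{GHQ,EQW} we keep the plan of monotone
approximation and of deducing uniqueness from verification, and from \cite{EQW} the weight $\theta$
and the multiplier $\tau-t$. The martingale argument for $x^*_T=0$ is in the manner of \cite{AJK}.

One part of the original theorem has to be changed. As printed, the uniqueness assertion
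\cite[Theorem 2.1(iii)]{EQW} allows solutions that are unbounded from below near $T$, and it is false
(Proposition \ref{prop-example}). We prove it for solutions bounded from below, in particular for
nonnegative ones. Of the original side conditions we keep only boundedness before $T$.
Throughout, references to statements in \cite{EQW} are to the arXiv version.

Section 2 states the theorem. Section 3 composes solutions with the reflected process, and Section 4
solves the Neumann problem with finite terminal data. Section 5 treats \eqref{bspde} and gives the
counterexample. The appendix states the two general results that we quote.

\section{Preliminaries and main result}

Let $\bB$ be a Banach space and $\tau\le T$. We write $\sL^2(0,\tau;\bB)$ for the $\sF$-predictable
processes $X$ with $E\int_0^\tau\|X_s\|^2ds<\infty$, and $\sM^2(0,\tau;\bB)$ for those with
$E[\int_t^\tau\|X_s\|^2ds\,|\sF_t]$ bounded uniformly in $(\omega,t)$. The spaces $\sS^2(0,\tau;\bB)$
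and $\sS^\infty(0,\tau;\bB)$ consist of the continuous $\sF$-adapted processes with $\sup_t\|X_t\|$ in
$L^2(\Omega)$ and $L^\infty(\Omega)$, respectively. Requiring only weak continuity gives
$\sS^\infty_w\supset\sS^\infty$. For an interval $\cO\subset\cD$ put
\begin{align*}
\cH^k([0,\tau]\times\cO)&=\big(\sS^2(0,\tau;H^k(\cO))\cap\sL^2(0,\tau;H^{k+1}(\cO))\big)\times\sL^2(0,\tau;H^k(\cO)),\\
\cM^k([0,\tau]\times\cO)&=\big(\sS^\infty(0,\tau;H^k(\cO))\cap\sM^2(0,\tau;H^{k+1}(\cO))\big)\times\sM^2(0,\tau;H^k(\cO)),
\end{align*}
the second component being $\bR^d$-valued. Functions in $H^1$ are identified with their continuous
versions. A random field is called bounded if it is almost surely bounded by a deterministic constant.

Let $\theta(y)=(1+(y-a)^2)^{-1}$ and
\[
\langle f,g\rangle=\int_\cD fg\,\theta^2\,dy,\qquad \|f\|_k^2=\sum_{j=0}^k\langle D^jf,D^jf\rangle .
\]
Since $|D^j\theta|\le C_j\theta$, the norm $\|f\|_k$ is equivalent to $\|\theta f\|_{H^k(\cD)}$, and
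Sobolev's embedding reads
\begin{equation}\label{sobolev}
\sup_\cD\theta|f|\le C\|f\|_1 .
\end{equation}
Our working spaces, all of which contain the constants, are
\begin{gather*}
\bH^k=\{f:\|f\|_k<\infty\}\quad(k=0,1),\qquad
\bH^k=\{f:\|f\|_k<\infty,\ Df(a)=0\}\quad(k=2,3),\\
\bX^k_\tau=\big(\sS^2(0,\tau;\bH^k)\cap\sL^2(0,\tau;\bH^{k+1})\big)\times\sL^2(0,\tau;\bH^k)\quad(k=1,2).
\end{gather*}
The notion of solution and the assumptions are those of \cite{EQW}.

\begin{defn}\label{def-solution}
A pair $(u,\psi)$ is a \emph{strong solution} of \eqref{bspde} if it belongs to
$\cH^1([0,\tau]\times[a,b])$ for all $\tau<T$ and $b>a$, and has the following properties.
Almost surely, for all $t\le\tau<T$,
\[
u_t=u_\tau+\int_t^\tau\big[A_s(u_s,\psi_s)+F_s(\cdot,u_s)\big]\,ds-\int_t^\tau\psi_s\,dW_s
\qquad\text{a.e. on }\cD .
\]
For each $t<T$, almost surely, $\eps^{-1}\int_a^{a+\eps}Du_t\,dy\to0$ as $\eps\downarrow0$.
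Finally, $u_t(y)\to+\infty$ as $t\uparrow T$ for all $y\in\cD$, almost surely.
\end{defn}

The order of the last two quantifiers will not matter: our solution blows up uniformly, and the
uniqueness proof uses blow-up only for almost every $(\omega,y)$.

\begin{ass}\label{ass}
There are constants $\Lambda,\kappa,\kappa_0>0$ such that:
\begin{enumerate}[(1)]
\item The coefficients $\beta,\sigma,\bar\sigma,\eta,\lambda$, with values in
$\bR,\bR^d,\bR^m,[0,\infty),[0,\infty)$, are essentially bounded by $\Lambda$, and $\gamma$ takes values in
$[0,\infty]$. All are jointly measurable for the $\sF$-predictable $\sigma$-algebra in $(\omega,t)$ and the
Borel $\sigma$-algebra in the other variables.
\item The functions $\beta,\eta,\lambda$ and the components of $\sigma,\bar\sigma$ are $\Lambda$-Lipschitz in
$y$, and $|\gamma_t(y,z)-\gamma_t(y',z)|\le\Lambda|y-y'|$ for $\mu$-a.e.\ $z$ (with $\infty-\infty=0$).
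\item $\eta\ge\kappa_0$ and $|\bar\sigma|^2\ge\kappa$.
\end{enumerate}
\end{ass}

This assumption is in force throughout. After a change on a null set, we may suppose that the bounds
hold everywhere. We record two consequences. First, for some $\delta\in(0,1]$,
\begin{equation}\label{elliptic}
2\alpha r^2+2r\sigma^*w+|w|^2=|\bar\sigma|^2r^2+|w+r\sigma|^2\ge\delta(r^2+|w|^2),
\qquad r\in\bR,\ w\in\bR^d .
\end{equation}
Second, $h$ is odd in $r$, and for $\gamma,r>0$ its partial derivatives $(h/\gamma)^{1+p}$ and
$(h/r)^{1+p}$ lie in $[0,1]$. Hence $|F|\le C(1+|r|^{1+p})$, and $F$ is Lipschitz in $(y,r)$ on
$\cD\times[-K,K]$ for every $K$, uniformly in $(\omega,t)$. Moreover $F_t(y,0)\ge0$, and for $r\ge0$
the function $F$ is nonincreasing in $r$ and satisfies
\begin{equation}\label{F-bounds}
-(q-1)\kappa_0^{-p}r^{1+p}-\mu(\cZ)r\le F_t(y,r)\le\Lambda-(q-1)\Lambda^{-p}r^{1+p}.
\end{equation}

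\begin{thm}\label{thm-main}
Under Assumption \ref{ass} the following hold.
\begin{enumerate}[(i)]
\item (Existence.) Problem \eqref{bspde} has a strong solution $(u,\psi)$ such that, for every $\tau<T$,
\[
(\theta u,\theta\psi)\in\cM^2([0,\tau]\times\cD),\qquad D(\theta u)\in\sS^\infty(0,\tau;L^\infty(\cD)).
\]
With $c_0=\kappa_0e^{-\mu(\cZ)T}$ and $C_0=\Lambda(1+T^q)$, almost surely
\begin{equation}\label{u-bounds}
\frac{c_0}{(T-t)^{q-1}}\le u_t(y)\le\frac{C_0}{(T-t)^{q-1}}\qquad\text{for all }(t,y)\in[0,T)\times\cD .
\end{equation}
\item (Verification.) For all $(t,x,y)\in[0,T)\times\bR\times\cD$ we have $V_t(x,y)=u_t(y)|x|^q$ almost
surely, and an optimal control is given in feedback form by
\begin{equation}\label{feedback}
\xi^*_s=\frac{u_s(y_s)^p}{\eta_s(y_s)^p}\,x_s,\qquad
\rho^*_s(z)=\frac{u_s(y_s)^p}{\gamma_s(y_s,z)^p+u_s(y_s)^p}\,x_{s-}.
\end{equation}
\item (Uniqueness.) Let $(\tilde u,\tilde\psi)$ be a strong solution of \eqref{bspde}. Suppose that
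$\tilde u$ is bounded on $[0,\tau]\times\cD$ for every $\tau<T$, and bounded from below on
$[0,T)\times\cD$. Then almost surely $\tilde u=u$ on $[0,T)\times\cD$.
\end{enumerate}
\end{thm}

\begin{rmk}
Since $\cM^2\subset\cM^1$ and $\sS^\infty\subset\sS^\infty_w$, parts (i) and (ii) contain the
corresponding parts of \cite[Theorem 2.1]{EQW}. Part (iii) is asserted there under the hypothesis that,
for all $\tau<T$,
\begin{equation}\label{old-class}
\big(\theta\tilde u,\ \theta\tilde\psi+\sigma^*D(\theta\tilde\psi)\big)\in\cH^1([0,\tau]\times\cD),
\qquad \tilde u,\ D(\theta\tilde u)\in\sS^\infty_w(0,\tau;L^\infty(\cD)),
\end{equation}
with no uniform lower bound. The proof in \cite{EQW} uses such a bound tacitly: it regards
$\theta\tilde u$, along the factor process, as bounded until it first exceeds a given level.
\end{rmk}

\section{A link between BSPDEs and the reflected SDE}

This section and the next concern the linear equation
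\begin{equation}\label{linear}
-dv_t=\big[A_t(v_t,\zeta_t)+g_t\big]\,dt-\zeta_t\,dW_t\quad\text{on }[0,\tau],\qquad v_\tau=G,
\end{equation}
understood in integral form in $\bH^0$. We call $g$ the \emph{source}. The Neumann condition is part of
the definition of $\bX^k_\tau$. The following result is a half-line analogue of \cite[Lemma 4.1]{BQ}.

\begin{thm}\label{thm-link}
Let $(v,\zeta)\in\bX^2_\tau$ solve \eqref{linear} with $g\in\sL^2(0,\tau;\bH^1)$. For every
$(t,y)\in[0,\tau]\times\cD$, the process
\[
v_s(y^{t,y}_s)+\int_t^sg_r(y^{t,y}_r)\,dr,\qquad s\in[t,\tau],
\]
is a continuous $\bar\sF$-martingale.
\end{thm}

\begin{proof}
Extend each function $f$ on $\cD$ evenly about $a$. For $\eps\le1$ let $f^\eps$ be its convolution with
a smooth even probability density supported in $[-\eps,\eps]$. By symmetry, $Df^\eps(a)=0$. If
$f\in\bH^k$ with $k\in\{1,2,3\}$, the extension is of class $C^{k-1}$, because $Df(a)=0$ when $k\ge2$.
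Hence, by \eqref{sobolev},
\begin{equation}\label{mollify}
D^jf^\eps\to D^jf\ \text{ pointwise},\qquad \theta|D^jf^\eps|\le C\|f\|_k,\qquad 0\le j\le k-1 .
\end{equation}
Put $f=A(v,\zeta)+g\in\sL^2(0,\tau;\bH^1)$. The field $v^\eps$ is smooth in space and satisfies
$dv^\eps=-f^\eps ds+\zeta^\eps dW$, so Theorem \ref{thm-IW} applies. As
$Dv^\eps_s(y_s)\,dL_s=Dv_s^\eps(a)\,dL_s=0$, it gives
\[
d\big(v^\eps_s(y_s)\big)=\big[A_s(v_s^\eps,\zeta_s^\eps)-f_s^\eps\big](y_s)\,ds
+(\zeta_s^\eps+\sigma_sDv_s^\eps)(y_s)\,dW_s+(\bar\sigma_sDv_s^\eps)(y_s)\,dB_s .
\]
The coefficients of the factor process are bounded, so $\Theta=\sup_s\theta(y_s)^{-1}$ belongs to
$L^2(\Omega)$. By \eqref{mollify}, the three integrands are bounded by
$C\Theta(\|v_s\|_3+\|\zeta_s\|_2+\|g_s\|_1)$, and $|v^\eps_s(y_s)|\le C\Theta\|v_s\|_2$. The
Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities show that the stochastic integrals are
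martingales. By dominated convergence, $v^\eps_s(y_s)\to v_s(y_s)$ in $L^1(\Omega)$, and the drift
tends to $-g_s(y_s)$ in $L^1(\Omega\times[t,\tau])$. The martingale property is preserved under $L^1$
limits. Continuity follows from $v\in\sS^2(0,\tau;\bH^2)$.
\end{proof}

\section{Neumann problem with finite terminal value and a comparison theorem}

The case $k=2$ of the next proposition is the main step of the paper.

\begin{prop}\label{prop-linear}
Let $k\in\{1,2\}$, $G\in L^2(\Omega,\sF_\tau;\bH^k)$ and $g\in\sL^2(0,\tau;\bH^{k-1})$. Then \eqref{linear}
has a unique solution $(v,\zeta)\in\bX^k_\tau$, and the map $(G,g)\mapsto(v,\zeta)$ is linear and
bounded. Moreover, almost surely for all $t\le\tau$,
\begin{equation}\label{estimate}
\|v_t\|_k^2+E\Big[\int_t^\tau\big(\|v_s\|_{k+1}^2+\|\zeta_s\|_k^2\big)ds\,\Big|\,\sF_t\Big]
\le CE\Big[\|G\|_k^2+\int_t^\tau\|g_s\|_{k-1}^2\,ds\,\Big|\,\sF_t\Big].
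\end{equation}
In particular, a solution in $\bX^1_\tau$ whose data satisfy the hypotheses for $k=2$ belongs to
$\bX^2_\tau$.
\end{prop}

\begin{proof}
\textbf{Step 1: the triple.} The function $\nu=2D\theta/\theta$ and its derivative are bounded. For a
constant $\ell\ge1$, to be chosen below, set $Nf=\ell f-D^2f-\nu Df$ and
\[
(f,\varphi)_0=\langle f,\varphi\rangle,\qquad
(f,\varphi)_1=\ell\langle f,\varphi\rangle+\langle Df,D\varphi\rangle,\qquad
(f,\varphi)_2=\langle Nf,N\varphi\rangle .
\]
Integration by parts gives
\begin{equation}\label{green}
\langle Nf,\varphi\rangle=(f,\varphi)_1,\qquad f\in\bH^2,\ \varphi\in\bH^1 .
\end{equation}
The operator $N$ is an isomorphism from $\bH^{k+1}$ onto $\bH^{k-1}$. Indeed, for $w\in\bH^{k-1}$ the
Riesz theorem gives a unique $f\in\bH^1$ with $(f,\varphi)_1=\langle w,\varphi\rangle$ for all
$\varphi\in\bH^1$. Test functions supported in $(a,\infty)$ show that $D^2f=\ell f-\nu Df-w$, whence
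$\|f\|_{k+1}<\infty$. A test function with $\varphi(a)\ne0$ then shows that $Df(a)=0$.

Thus $(\cdot,\cdot)_j$ is an equivalent inner product on $\bH^j$ for $j=0,1,2$, and \eqref{green} yields
\[
(f,v)_k=(f,Nv)_{k-1},\qquad f\in\bH^k,\ v\in\bH^{k+1}.
\]
Since $N$ is onto, $\bH^{k+1}$ is dense in $\bH^k$. Therefore $\bH^{k+1}\subset\bH^k\subset\bH^{k-1}$ is a
Gelfand triple, with duality pairing $(f,Nv)_{k-1}$.

\medskip\noindent
\textbf{Step 2: coercivity.} The coefficients of $A$ are bounded and Lipschitz, so $A_t$ maps
$\bH^{k+1}\times(\bH^k)^d$ into $\bH^{k-1}$ with uniformly bounded norm. Note that the target space
carries no boundary condition. Fix $v\in\bH^{k+1}$ and $\zeta\in(\bH^k)^d$, and put
\[
Q^2=\|D^{k+1}v\|_0^2+\|D^k\zeta\|_0^2,\qquad P=\|\zeta\|_{k-1}.
\]
In this step $C$ does not depend on $\ell$, while $C_\ell$ may. We have
\begin{align*}
\big\|D^{k-1}A(v,\zeta)-\alpha D^{k+1}v-\sigma^*D^k\zeta\big\|_0&\le C(\|v\|_k+P),\\
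\big\|D^{k-1}Nv+D^{k+1}v\big\|_0&\le C_\ell\|v\|_k .
\end{align*}
For $k=2$ the pairing also contains the term $\ell\langle A(v,\zeta),Nv\rangle$, which is at most
$C_\ell(\|v\|_2+P)\|v\|_2$. In both cases, therefore,
\[
2\big(A(v,\zeta),Nv\big)_{k-1}\le-2\big\langle\alpha D^{k+1}v+\sigma^*D^k\zeta,\,D^{k+1}v\big\rangle
+CQP+C_\ell(Q+P+\|v\|_k)\|v\|_k .
\]
Next, \eqref{green} gives
$(\zeta,\zeta)_2=\ell^2\|\zeta\|_0^2+2\ell\|D\zeta\|_0^2+\|D^2\zeta+\nu D\zeta\|_0^2$. So for $k=2$, and
trivially for $k=1$,
\[
(\zeta,\zeta)_k\ge\|D^k\zeta\|_0^2+\ell P^2-CQP .
\]
Subtracting, and applying \eqref{elliptic} with $r=D^{k+1}v$ and $w=D^k\zeta$, we get
\[
2\big(A(v,\zeta),Nv\big)_{k-1}-(\zeta,\zeta)_k
\le-\delta Q^2-\ell P^2+C_1QP+C_\ell(Q+P+\|v\|_k)\|v\|_k,
\]
with $C_1$ independent of $\ell$. Choose $\ell=1+C_1^2/\delta$. Young's inequality gives
\begin{equation}\label{coercive}
2\big(A(v,\zeta),Nv\big)_{k-1}-(\zeta,\zeta)_k
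\le-\frac\delta2\big(\|v\|_{k+1}^2+\|\zeta\|_k^2\big)+C_\ell\|v\|_k^2 .
\end{equation}

Existence, uniqueness and boundedness of the solution map now follow from Theorem \ref{thm-abstract}.
For \eqref{estimate}, apply the energy identity \eqref{energy} to $e^{Ks}(v_s,v_s)_k$ with $K$ large.
Use \eqref{coercive} and $2(g,Nv)_{k-1}\le\frac\delta4\|v\|_{k+1}^2+C_\ell\|g\|_{k-1}^2$, and condition on
$\sF_t$. The last assertion follows from $\bX^2_\tau\subset\bX^1_\tau$ and uniqueness for $k=1$.
\end{proof}

\begin{cor}\label{cor-semilinear}
Let $G$ be a constant, and let $f_t(y,r)$ be $\sF$-predictable, bounded, and uniformly Lipschitz in
$(y,r)\in\cD\times\bR$. Then \eqref{linear} with source $g=f(\cdot,v)$ has a solution in $\bX^2_\tau$, and
$g\in\sL^2(0,\tau;\bH^1)$.
\end{cor}

\begin{proof}
For $w\in\sL^2(0,\tau;\bH^0)$ let $Sw$ be the first component of the solution in $\bX^1_\tau$ with source
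$f(\cdot,w)$. By \eqref{estimate},
$E\|(Sw-Sw')_t\|_0^2\le C\int_t^\tau E\|w_s-w_s'\|_0^2\,ds$. Thus a power of $S$ is a contraction, and
$S$ has a fixed point $v$. Since $\|f_t(\cdot,v_t)\|_1\le C(1+\|v_t\|_1)$, the last assertion of
Proposition \ref{prop-linear} applies.
\end{proof}

\begin{thm}\label{thm-comparison}
For $i=1,2$, let $(v^i,\zeta^i)\in\bX^2_\tau$ solve \eqref{linear} with source
$g^i\in\sL^2(0,\tau;\bH^1)$. Suppose that $v^1_\tau\le v^2_\tau$ and that $g^1\le g^2$ on the set
$\{v^1>v^2\}$. Then almost surely $v^1\le v^2$ on $[0,\tau]\times\cD$.
\end{thm}

\begin{proof}
Put $v=v^1-v^2$ and fix $(t,y)$. Let $\varsigma\le\tau$ be the first time $s\ge t$ at which
$v_s(y_s)\le0$. By Theorem \ref{thm-link},
\[
v_t(y)=E_t\Big[v_\varsigma(y_\varsigma)+\int_t^\varsigma(g^1_s-g^2_s)(y_s)\,ds\Big]\le0 .
\]
As $v$ is continuous in $(t,y)$, one null set serves for all points.
\end{proof}

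\section{Existence, verification and uniqueness for BSPDE \eqref{bspde}}

\subsection{Existence of a strong solution}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
\textbf{Step 1: approximation.} Define
\[
\underline u(t)=\kappa_0e^{-\mu(\cZ)(T-t)}(T-t)^{1-q},\qquad
\overline u(t)=\Lambda(T-t)^{1-q}+\Lambda(T-t).
\]
Then $\underline u\le\overline u$, and both satisfy \eqref{u-bounds}. Since
$(\underline u/\kappa_0)^p\le(T-t)^{-1}$ and $(\overline u/\Lambda)^{1+p}\ge(T-t)^{-q}$, the bounds
\eqref{F-bounds} give
\[
-\underline u'=-\mu(\cZ)\underline u-\frac{q-1}{T-t}\,\underline u\le F(\underline u),\qquad
-\overline u'=\Lambda-\frac{(q-1)\Lambda}{(T-t)^q}\ge F(\overline u).
\]
The pairs $(\underline u,0)$ and $(\overline u,0)$ solve \eqref{linear} on any $[0,\tau]$, $\tau<T$, with
sources $-\underline u'$ and $-\overline u'$.

Take $T_n<T$ with $T_n\uparrow T$, and set $F^n_t(y,r)=F_t(y,r^+\wedge\max_{[0,T_n]}\overline u)$. This
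function is bounded, Lipschitz and nonincreasing in $r$. Corollary \ref{cor-semilinear} gives
$(u^n,\psi^n)\in\bX^2_{T_n}$ with source $F^n(u^n)$ and terminal value $\underline u(T_n)$. By Theorem
\ref{thm-comparison}, $\underline u\le u^n\le\overline u$ on $[0,T_n]$, and so $F^n(u^n)=F(u^n)$. As
$u^n_{T_n}=\underline u(T_n)\le u^{n+1}_{T_n}$, the same theorem gives $u^n\le u^{n+1}$ on $[0,T_n]$.
Hence $u^n$ increases to a field $u$ on $[0,T)\times\cD$ that satisfies \eqref{u-bounds}.

\medskip\noindent
\textbf{Step 2: passage to the limit.} Fix $\tau<T$. For large $n$, the pair $(\tau-t)(u^n,\psi^n)$
solves \eqref{linear} with $G=0$ and source $u^n+(\tau-t)F(u^n)$. These sources converge pointwise and
boundedly, hence in $\sL^2(0,\tau;\bH^0)$, to
\[
g=u+(\tau-t)F(u).
\]
By Proposition \ref{prop-linear} the pairs converge in $\bX^1_\tau$. Since $\tau$ is arbitrary,
$(u^n,\psi^n)$ itself converges in every $\bX^1_\tau$, $\tau<T$. The limit $(u,\psi)$ satisfies the
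integral identity of Definition \ref{def-solution}, and $(\tau-t)(u,\psi)$ solves \eqref{linear} with
data $(0,g)$.

The source $g$ is bounded. So \eqref{estimate} with $k=1$, applied for every $\tau$, shows that
$\|u_t\|_1$ is bounded on compact subintervals of $[0,T)$. Then $\|g_t\|_1\le C(1+\|u_t\|_1)$ is bounded
on $[0,\tau]$, and we may use Proposition \ref{prop-linear} with $k=2$. It gives $(u,\psi)\in\bX^2_\tau$
and $(\theta u,\theta\psi)\in\cM^2([0,\tau]\times\cD)$ for every $\tau<T$. In particular
\[
D(\theta u)\in\sS^\infty(0,\tau;H^1(\cD))\subset\sS^\infty(0,\tau;L^\infty(\cD)).
\]
Almost surely $u_t\in\bH^2$ for all $t<T$, so $Du_t$ is continuous and vanishes at $a$. The terminal
condition follows from \eqref{u-bounds}.
\end{proof}

\subsection{Verification theorem and uniqueness}

We state the verification theorem in a form that also serves for uniqueness.

\begin{thm}\label{thm-verification}
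Let $U\ge0$ be a continuous $\sF$-adapted field on $[0,T)\times\cD$, bounded on $[0,\tau]\times\cD$ for
each $\tau<T$. Suppose that, for every $(t,y)$, the process $Y_s=U_s(y^{t,y}_s)$ has these properties:
\begin{enumerate}[(a)]
\item $Y_s+\int_t^sF_r(y_r,Y_r)\,dr$ is an $\bar\sF$-martingale on $[t,T)$;
\item $\limsup_{s\uparrow T}Y_s=\infty$ almost surely.
\end{enumerate}
Then $V_t(x,y)=U_t(y)|x|^q$, and the feedback \eqref{feedback}, with $U$ in place of $u$, is optimal.
\end{thm}

The solution $u$ has property (a) by Theorem \ref{thm-link} and property (b) by \eqref{u-bounds}.
So Theorem \ref{thm-verification} proves Theorem \ref{thm-main}(ii).

\begin{proof}
The position has finite variation and finitely many jumps, and $Y$ is continuous. By (a) and the
product rule, $d(Y_s|x_s|^q)=\Gamma_s\,ds+dM_s$ on $[t,T)$, where $M$ is a local martingale and
\[
\Gamma_s=-F_s(y_s,Y_s)|x_s|^q-qY_s|x_s|^{q-1}\sgn(x_s)\,\xi_s
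+Y_s\int_\cZ\big(|x_s-\rho_s(z)|^q-|x_s|^q\big)\,\mu(dz).
\]
For $r\ge0$, elementary convex minimization gives
\begin{align*}
\min_\xi\big\{\eta|\xi|^q-qr|x|^{q-1}\sgn(x)\,\xi\big\}&=-(q-1)\frac{r^{1+p}}{\eta^p}|x|^q,\\
\min_\rho\big\{\gamma|\rho|^q+r|x-\rho|^q\big\}&=h(\gamma,r)|x|^q,
\end{align*}
attained at $\xi=r^px/\eta^p$ and $\rho=r^px/(\gamma^p+r^p)$. By the definition of $F$ we therefore have
$\Gamma_s+R_s\ge0$, with equality for almost every $s$ under the feedback control.

\medskip\noindent
\textbf{Step 1: arbitrary controls.} Let $(\xi,\rho)$ be admissible. The event that $\pi$ has no point
with time in $(s,T]$ is independent of $\bar\sF_s$ and has probability at least $e^{-\mu(\cZ)T}$. On
this event $x_s=\int_s^T\xi_r\,dr$. H\"older's inequality thus gives
\begin{equation}\label{position}
|x_s|^q\le e^{\mu(\cZ)T}(T-s)^{q-1}E_s\int_s^T|\xi_r|^q\,dr .
\end{equation}
In particular, $|x_s|^q$ is dominated by a uniformly integrable martingale. On $[t,\tau]$ with
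$\tau<T$, it follows that $\Gamma$ is integrable and that $M$ is of class (D), hence a martingale.
Consequently
\begin{equation}\label{submartingale}
U_t(y)|x|^q\le E_t\Big[Y_\tau|x_\tau|^q+\int_t^\tau R_s\,ds\Big].
\end{equation}
First take $x=1$, $\xi=(\tau-t)^{-1}1_{[t,\tau]}$ and $\rho=0$. This gives
$U_t(y)\le\Lambda(\tau-t)^{1-q}+\Lambda(\tau-t)$. Letting $\tau\uparrow T$ and using continuity, we find
that almost surely $U_t(y)\le C_0(T-t)^{1-q}$ for all $(t,y)$. For a general admissible control, this
bound and \eqref{position} give
\[
E\big[Y_\tau|x_\tau|^q\big]\le CE\int_\tau^T|\xi_r|^q\,dr\longrightarrow0\qquad(\tau\uparrow T).
\]
Thus \eqref{submartingale} implies $U_t(y)|x|^q\le V_t(x,y)$.

\medskip\noindent
\textbf{Step 2: the feedback control.} Between the points of $\pi$, the position $x^*$ solves
$\dot x^*_s=-(Y_s/\eta_s(y_s))^px^*_s$, and at each point it is multiplied by a number in $[0,1]$. So
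$x^*$ is well defined on $[t,T)$, $|x^*|$ is nonincreasing, $|\rho^*|\le|x|$, and $\xi^*$ is bounded on
each $[t,\tau]$. With $R^*$ the corresponding cost, $Y_s|x^*_s|^q+\int_t^sR^*_r\,dr$ is therefore a
nonnegative martingale on $[t,T)$. Hence
\[
E_t\int_t^TR^*_s\,ds\le U_t(y)|x|^q,\qquad \sup_{s<T}Y_s|x^*_s|^q<\infty\quad\text{a.s.}
\]
The first inequality and $\eta\ge\kappa_0$ show that $\xi^*$ is $q$-integrable. The second, together
with (b) and the monotonicity of $|x^*|$, shows that $x^*_T=0$. The feedback control is thus
admissible, and it attains the lower bound of Step 1.
\end{proof}

For uniqueness, note that Definition \ref{def-solution} gives blow-up only at fixed points $y$,
whereas (b) concerns blow-up along the factor process. Steps 2 and 3 below pass from one to the other.

\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
We show that $U=\tilde u$ satisfies the hypotheses of Theorem \ref{thm-verification}. Then
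$\tilde u_t(y)=V_t(1,y)=u_t(y)$ almost surely for each $(t,y)$, and continuity finishes the proof.
Fix $(t,y)$ and put $Y_s=\tilde u_s(y_s)$.

\medskip\noindent
\textbf{Step 1: property (a).} Let $t<\tau<T$ and $b>y$, and let $\phi$ be smooth, compactly supported,
and equal to $1$ on $[a,b]$. The pair $(\tau-s)\phi\,(\tilde u,\tilde\psi)$ lies in $\bX^1_\tau$ and solves
\eqref{linear} with $G=0$ and source
\[
\phi\tilde u+(\tau-s)\big[\phi F(\tilde u)-2\alpha D\phi\,D\tilde u
-(\alpha D^2\phi+\beta D\phi)\tilde u-D\phi\,\sigma^*\tilde\psi\big]\in\sL^2(0,\tau;\bH^1).
\]
By Proposition \ref{prop-linear} it lies in $\bX^2_\tau$. By Theorem \ref{thm-link}, the process
\[
(\tau-s)Y_s+\int_t^s\big[Y_r+(\tau-r)F_r(y_r,Y_r)\big]\,dr,
\]
stopped when $y_s$ reaches $b$, is a martingale. For $s<\tau$ its differential is
$(\tau-s)(dY_s+F_s(y_s,Y_s)\,ds)$. As $b$ and $\tau$ are arbitrary, the process in (a) is a local
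martingale. It is bounded on compact subintervals of $[t,T)$, so it is a martingale.

\medskip\noindent
\textbf{Step 2: property (b) on $\{y_T>a\}$.} Now let $\phi\in C_c^\infty((a,\infty))$ and put
$w=\phi e^{-\tilde u/2}$. In this step $\|\cdot\|$ is the norm of $L^2(\cD)$. Since $\tilde u$ is bounded
from below, $e^{-\tilde u}$ and $e^{-\tilde u}F(\tilde u)$ are bounded. By the terminal condition and
dominated convergence, $E\|w_\tau\|^2\to0$ as $\tau\uparrow T$.

At almost every point of $\cD$, the field $\tilde u$ is a real It\^o process. Apply It\^o's formula to
$e^{-\tilde u}$, multiply by $\phi^2$, take expectations, and integrate by parts in space. For
$s<\tau<T$ this gives
\begin{align*}
E\|w_\tau\|^2-E\|w_s\|^2=E\int_s^\tau\!\!\int_\cD e^{-\tilde u}\Big\{
&\phi^2\Big[\alpha|D\tilde u|^2+D\tilde u\,\sigma^*\tilde\psi+\tfrac12|\tilde\psi|^2+F(\tilde u)\Big]\\
&+\big(\phi^2\beta-D(\phi^2\alpha)\big)D\tilde u-D(\phi^2\sigma)^*\tilde\psi\Big\}.
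\end{align*}
The terms on the second line are bounded by $C|\phi|(|D\tilde u|+|\tilde\psi|)$. By \eqref{elliptic} and
Young's inequality, the right-hand side is at least
\[
\frac\delta4\,E\int_s^\tau\!\!\int_\cD\phi^2e^{-\tilde u}|D\tilde u|^2-C(\tau-s),
\]
with $C$ independent of $s$ and $\tau$. Letting $\tau\uparrow T$, we obtain
$E\int_s^T\|Dw_r\|^2dr\le C(T-s)$. So there are deterministic times $r_n\uparrow T$ with
$E\|Dw_{r_n}\|^2\le C$. From $\sup_\cD w^2\le2\|w\|\,\|Dw\|$ we conclude that
\[
E\big[\phi(y_{r_n})^2e^{-Y_{r_n}}\big]\le E\sup_\cD w_{r_n}^2\le C\big(E\|w_{r_n}\|^2\big)^{1/2}\longrightarrow0 .
\]
By Fatou's lemma, $\limsup_{s\uparrow T}Y_s=\infty$ almost surely on $\{\phi(y_T)\ne0\}$. Countably many
choices of $\phi$ cover $\{y_T>a\}$.

\medskip\noindent
\textbf{Step 3: $y_T>a$ almost surely.} Let $M$ be the martingale part of the factor process, and put
$\chi_r=(M_T-M_r)/\sqrt{T-r}$. Then $E_r\chi_r=0$, $E_r\chi_r^2\ge\kappa$ and $E_r\chi_r^4\le C$. By
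H\"older's inequality, $E_r\chi_r^+=\frac12E_r|\chi_r|\ge2c$ for a constant $c>0$. The Cauchy--Schwarz
inequality then gives $\bP(\chi_r>c\,|\bar\sF_r)\ge c'$ for a constant $c'>0$. Since
\[
y_T-a\ge\chi_r\sqrt{T-r}-\Lambda(T-r),
\]
we have $\bP(y_T>a\,|\bar\sF_r)\ge c'$ for all $r$ close to $T$. As $r\uparrow T$, the left-hand side
tends to $1_{\{y_T>a\}}$ by L\'evy's zero--one law, because $y_T=\lim_{r\uparrow T}y_r$. Hence $y_T>a$
almost surely, and (b) follows.

\medskip\noindent
\textbf{Step 4: nonnegativity.} Let $\tilde u\ge-K$. Since $F(0)\ge0$ and $F$ is Lipschitz on $[-K,0]$,
there is $C$ with $F(r)\ge Cr$ on that interval. By (b), the time $\varsigma=\inf\{s\ge t:Y_s\ge0\}$ is
almost surely less than $T$. By (a), $e^{Cs}Y_s$ stopped at $\varsigma$ is a bounded supermartingale.
Hence $e^{Ct}\tilde u_t(y)\ge E_t[e^{C\varsigma}Y_\varsigma]\ge0$.
\end{proof}

\subsection{Failure of uniqueness without a lower bound}

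\begin{prop}\label{prop-example}
Let $q=2$, $d=m=1$, $\beta=\sigma=\lambda=\gamma=0$ and $\bar\sigma=\eta=1$. Then Assumption \ref{ass}
holds, and \eqref{bspde} has two different strong solutions that satisfy \eqref{old-class}.
\end{prop}

\begin{proof}
Here $F(r)=-r^2-\mu(\cZ)r$. For fields that do not depend on $y$, the Neumann condition is automatic
and the equation becomes
\begin{equation}\label{flat}
du_t=\big(u_t^2+\mu(\cZ)u_t\big)\,dt+\psi_t\,dW_t .
\end{equation}
One strong solution is $u_t=\big(\int_0^{T-t}e^{\mu(\cZ)s}ds\big)^{-1}$ with $\psi=0$. Note that
$\int_0^Tu_t\,dt=\infty$. On $[0,T)$ consider
\[
dX_t=u_tX_t(1-X_t)\,dt+\sqrt{u_t}\,X_t(2-X_t)\,dW_t,\qquad X_0=1 .
\]
To solve this equation, replace $X_t$ in the coefficients by its projection onto $[0,2]$, which makes
them Lipschitz. At and below $0$ both coefficients then vanish. At and above $2$ the noise vanishes
and the drift is negative. So $X$ stays in $[0,2]$, and it is positive because it is a stochastic
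exponential. The product rule shows that
\[
\tilde u_t=(1-X_t)u_t,\qquad\tilde\psi_t=-u_t^{3/2}X_t(2-X_t)
\]
also solves \eqref{flat}. By It\^o's formula,
\[
d\sqrt{X_t}=-\tfrac18u_tX_t^{5/2}\,dt+\tfrac12\sqrt{u_tX_t}\,(2-X_t)\,dW_t .
\]
Thus $\sqrt X$ is a bounded supermartingale, so it converges almost surely as $t\uparrow T$, and
$E\int_0^Tu_tX_t^{5/2}dt\le8$. As $\int_0^Tu_t\,dt=\infty$, the limit must be zero. Therefore
$\tilde u_t\to+\infty$ almost surely, and $(\tilde u,\tilde\psi)$ is a strong solution.

Both pairs are constant in $y$, and continuous and bounded on each $[0,\tau]$, $\tau<T$. So both
satisfy \eqref{old-class}. They differ because $\tilde u_0=0<u_0$.
\end{proof}

\appendix
\section{Linear backward equations in Hilbert spaces and the It\^o--Wentzell formula}

The first result is the backward version of the variational existence theorem for linear evolution
equations, and is proved by Galerkin approximation. It goes back to Hu and Peng \cite{HP}. We use it
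as given in \cite[Lemma 3.1 and Proposition 3.2]{DM}, where the coercivity condition is written with
its left-hand side maximized over $\zeta$.

\begin{thm}\label{thm-abstract}
Let $\mathcal V\subset H\subset\mathcal V^*$ be a Gelfand triple of separable Hilbert spaces, with
duality pairing $[\cdot,\cdot]$. Let $A_t:\mathcal V\times H^d\to\mathcal V^*$ be $\sF$-predictable,
uniformly bounded linear operators. Suppose that, for constants $c,C>0$ and all $(\omega,t,v,\zeta)$,
\[
2[A_t(v,\zeta),v]-\|\zeta\|_{H^d}^2\le-c\|v\|_{\mathcal V}^2+C\|v\|_H^2 .
\]
Then, for $G\in L^2(\Omega,\sF_\tau;H)$ and $g\in\sL^2(0,\tau;\mathcal V^*)$, the equation
\[
v_t=G+\int_t^\tau\big(A_s(v_s,\zeta_s)+g_s\big)\,ds-\int_t^\tau\zeta_s\,dW_s\qquad\text{in }\mathcal V^*
\]
has a unique solution in $\big(\sS^2(0,\tau;H)\cap\sL^2(0,\tau;\mathcal V)\big)\times\sL^2(0,\tau;H^d)$.
The solution is a bounded linear function of $(G,g)$, and
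\begin{equation}\label{energy}
-d\|v_t\|_H^2=\big(2[A_t(v_t,\zeta_t)+g_t,v_t]-\|\zeta_t\|_{H^d}^2\big)\,dt-2(v_t,\zeta_t)_H\,dW_t,
\end{equation}
where the stochastic integral is a martingale.
\end{thm}

The second is the classical It\^o--Wentzell formula for smooth fields, a special case of
\cite[Theorem 3.3.1]{Kunita}.

\begin{thm}\label{thm-IW}
Let $\Phi_t(y)=\Phi_0(y)+\int_0^tf_s(y)\,ds+\int_0^t\zeta_s(y)\,dW_s$ for $y\in\bR$ and $t\le\tau$, where
$\Phi_0$ and the predictable fields $f,\zeta$ are smooth in $y$. Suppose that
$\int_0^\tau(\|f_s\|_{C^j(I)}+\|\zeta_s\|^2_{C^j(I)})\,ds<\infty$ almost surely, for every $j$ and every
compact interval $I$. Then the continuous version of $\Phi$ is smooth in $y$, and for every continuous
real semimartingale $X$,
\begin{align*}
d\big(\Phi_t(X_t)\big)={}&f_t(X_t)\,dt+\zeta_t(X_t)\,dW_t+D\Phi_t(X_t)\,dX_t\\
&+\tfrac12D^2\Phi_t(X_t)\,d\langle X\rangle_t+\sum_{i=1}^dD\zeta^i_t(X_t)\,d\langle W^i,X\rangle_t .
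\end{align*}
\end{thm}

\end{document}
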